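# The exact price of hidden nodes in non-parametric additive auto-regressive networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $d$ nodes of an additive auto-regressive network with Gaussian innovations are recorded for $T$ steps. The other nodes, whose number and dynamics are unknown, are not recorded. How long a recording is needed to tell a direct influence from a hidden common cause? For three broad classes of shapes $g$, we show that detecting edges of the form $\epsilon g$ takes $T=\epsilon^{-(4m+2)+o(1)}\log d$ steps. The integer $m$ is determined by the complex poles of $g$, the noise variance $\sigma^2$ and the bound $W$ on the input to a recorded node. For splines, for $\arctan$ and for functions of finite smoothness, $m=0$ and hidden nodes do not change the exponent. For $\tanh$, $m=\lfloor W/\sigma^2\rfloor$, so the minimax rate falls through $T^{-1/2},T^{-1/6},T^{-1/10},\dots$ at exact thresholds. For translation-invariant kernels there is no polynomial rate. One closed-form test attains all the finite exponents without knowing $g$, $\sigma$ or $W$, and without mixing or stationarity.

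## 1 Introduction

Influence networks are usually estimated from a small part of the system that generates the data. An electrode array records a few hundred neurons out of millions, and a panel of prices leaves out most of what drives them. An unrecorded node that feeds two recorded ones creates a lagged dependence between them. Regression reports this dependence as an edge, however long the recording is.

Zhou and Raskutti [1], extending the parametric work in [2], proposed an additive network model whose Gaussian case is
$$X_{t+1,j}=v_j+\sum_k f_{j,k}(X_{t,k})+\sigma\xi_{t+1,j}. \tag{1}$$
The edge functions $f_{j,k}$ are bounded and lie in a reproducing kernel Hilbert space (RKHS). One of their motives was to capture saturation. With $f_{j,k}=A_{j,k}\tanh$, model (1) is the standard noisy recurrent neural network [3]. They bound the in-sample error under mixing conditions. Their analysis, like the later ones in [4, 5], assumes that every node is recorded.

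Work on hidden variables has mostly concerned identifiability under restrictions on the hidden part. Examples are linear latent dynamics [6, 7], jointly Gaussian confounding [8] and graphical conditions [9]. The work closest to ours is that of Eckles, Ignatiadis, Wager and Wu [10]. They use exogenous noise in a regressor to balance an arbitrary latent variable, and so estimate a jump in the response. Kinks play a similar role in [11].

In this paper we place no restriction on the hidden nodes beyond a bound on their effect, and we determine the sample size needed. The edge functions need not have jumps or kinks.

### 1.1 Our contributions

To our knowledge, the minimax exponent for sigmoid networks with unrestricted hidden nodes was not known.

- **Exact exponents.** We prove matching upper and lower bounds on the length $T$ needed to recover edges of size $\epsilon$. The table shows the main cases.

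| Edge shape | Index $m$ | $T/\log d$ |
|---|---|---|
| splines, $\arctan$, finite smoothness | $0$ | $\epsilon^{-2+o(1)}$ |
| $\tanh$ | $\lfloor W/\sigma^2\rfloor$ | $\epsilon^{-(4m+2)+o(1)}$ |
| Fourier basis | $\infty$ | superpolynomial in $1/\epsilon$ |

- **One test for all shapes.** The upper bounds are attained by a closed-form test that looks at two nodes at a time and runs in time $d^2T^{1+o(1)}$. Minimizing the same statistic over a finite-rank RKHS estimates the edge functions with the optimal exponent.

- **A proof technique.** Hidden nodes enter the data only through an entire function, so the singularities of an edge function reveal the edge. Hidden nodes can cancel a pole only by placing zeros near it. Jensen's formula limits the number of zeros, and Padé approximation of $e^z$ gives their best use.

The exponents $1/(4m+2)$ also govern the estimation of mixtures with $m+1$ components [12, 13], and our lower bound uses moment matching as in [13]. Our model contains no finite mixture, however. The integer $m$ comes from counting zeros.

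Section 2 collects preliminaries and Section 3 defines the model and the procedures. Section 4 states the results. Section 5 proves the upper bound and Section 6 works out an example. The remaining proofs are in the appendix.

## 2 Preliminaries

We write $\|G\|_K=\sup_K|G|$ and $\|G\|=\|G\|_{\mathbb R}$. The constants $c,C>0$ may change from line to line. They never depend on $T$, $d$ or $\epsilon$.

### 2.1 Gaussian mixtures and the masking index

Let $\phi$ be the $N(0,\sigma^2)$ density, extended to $\mathbb C$. For real $u$,
$$|\phi(z-u)|\le B(z):=\sigma^{-1}\exp\big((\operatorname{Im}z)^2/2\sigma^2\big).$$
Let $\mathcal P_W$ be the set of probability laws on $[-W,W]$, which is weakly compact. For $\nu\in\mathcal P_W$ put
$$p_\nu(z)=\int\phi(z-u)\,\nu(du).$$
This function is entire and is positive on $\mathbb R$. Weak convergence of $\nu$ implies locally uniform convergence of $p_\nu$.

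**Definition 1.** The *masking index* $m(g,\nu)$ of a function $g$ on $\mathbb R$ is the supremum of the integers $m\ge0$ for which $p_\nu,\,gp_\nu,\dots,g^mp_\nu$ all extend to entire functions. For a function space $\mathcal H$ and a set of laws $\mathcal U$, let
$$m(\mathcal H,\mathcal U)=\sup\{m(g,\nu):\ 0\ne g\in\mathcal H,\ \nu\in\mathcal U\}.$$

If $g$ has no meromorphic extension to $\mathbb C$, its index is $0$. Otherwise the index is the minimum of $\lfloor o/\kappa\rfloor$ over the poles of $g$. Here $\kappa$ is the order of the pole and $o$ is the order to which $p_\nu$ vanishes there.

An entire function has *exponential type* if it is bounded by $Ce^{C|z|}$. By Lindelöf's theorem, an entire quotient of two such functions again has exponential type [14].

### 2.2 Polynomial approximation

Fix a compact interval $I$. Let $P_\ell$ be the Legendre polynomial of degree $\ell$, rescaled to $I$ and set to zero outside $I$. Then $|P_\ell|\le1$ and $\int P_\ell^2=|I|/(2\ell+1)$. Let $e_\ell(G)$ be the uniform distance on $I$ from $G$ to the polynomials of degree at most $\ell$. We use four classical facts [15, 16, 17].

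- **(F1)** (Jackson, Bernstein) We have $e_\ell(G)\le C\operatorname{Lip}(G)/\ell$. If $G$ is holomorphic and bounded by $1$ on a fixed neighborhood of $I$, then $e_\ell(G)\le Ce^{-c\ell}$.
- **(F2)** (Gronwall) The Legendre partial sum of degree $\ell\ge1$ is uniformly within $C\sqrt\ell\,e_\ell(G)$ of $G$ on $I$.
- **(F3)** (Bernstein–Walsh) For compact $K\subset\mathbb C$, a polynomial $\Pi$ of degree at most $\ell$ satisfies $\|\Pi\|_K\le C_K^\ell\|\Pi\|_I$.
- **(F4)** (Two constants) Let $J$ be a segment in a bounded domain $D$, and let $G$ be holomorphic near $\overline D$. Then $|G(z)|\le\|G\|_J^{\omega(z)}\|G\|_D^{1-\omega(z)}$ on $D$. Here $\omega(z)>0$ is the probability that planar Brownian motion started at $z$ hits $J$ before leaving $D$.

## 3 Model and estimator

### 3.1 Additive network with hidden nodes

We observe $X_0,\dots,X_{T+1}\in\mathbb R^d$, with $d\ge2$, where
$$X_{t+1,j}=U_{t+1,j}+\sigma\xi_{t+1,j},\qquad U_{t+1,j}=\sum_{k=1}^df_{j,k}(X_{t,k})+H_{t,j}. \tag{2}$$
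The unobserved term $H_{t,j}$ collects the offset and all hidden input. It also absorbs any additive constant in $f_{j,k}$. The edge set is
$$\mathcal E=\{(j,k): f_{j,k}\text{ is not constant}\}.$$
We write $\nu_k=T^{-1}\sum_{t=1}^T\delta_{U_{t,k}}$ for the empirical law of the input to node $k$.

### 3.2 Legendre test and estimator

Put $n=T/\log d$ and $L=\log n$, and set
$$\lambda=\frac1L,\qquad \delta=\frac L{\sqrt n},\qquad N=\Big\lceil\frac{5L}{\log L}\Big\rceil,\qquad M=\big\lceil e^{L/\sqrt{\log L}}\big\rceil .$$
As $n\to\infty$ we have $M=n^{o(1)}$, and $C^N=M^{o(1)}$ for every fixed $C$. For a candidate function $h$ define
$$S_{j,k}(h)=\max_{N\le\ell\le M}\Big|\frac1T\sum_{t=1}^Te^{i\lambda(X_{t+1,j}-h(X_{t,k}))}P_\ell(X_{t,k})\Big| .$$
The Gaussian innovation averages $P_\ell(X_{t,k})$ to almost zero, whatever the input to node $k$. High-degree polynomials of the regressor therefore act as instruments. This is the balancing idea of [10].

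The estimated network is
$$\hat{\mathcal E}=\{(j,k):S_{j,k}(0)>\delta\}.$$
Given a finite-rank RKHS $\mathcal H$, let $\mathcal N$ be an $n^{-1/2}$-net of $\{h\in\mathcal H:\|h\|\le1\}$ that contains $0$ and has $O(n^{\dim\mathcal H/2})$ points. The estimated edge function is
$$\hat f_{j,k}\in\arg\min_{h\in\mathcal N}S_{j,k}(h).$$

## 4 Main results

### 4.1 Assumptions

**Assumption 1** (Fresh noise). The variables $X_t,H_t,\xi_t$ are adapted to a filtration $(\mathcal F_t)$. For $t\ge1$, the vector $\xi_t\sim N(0,I_d)$ is independent of $(\mathcal F_{t-1},H_t)$.

*Remark.* This holds for any $d$ nodes of a network (1) of any size, because a hidden node needs one step to react to $\xi_t$. It allows feedback through hidden nodes, hidden dynamics that are not additive, long memory and trends.

**Assumption 2** (Bounded input). We have $|U_{t,j}|\le W$ for every $t$ and every recorded node $j$.

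*Remark.* Under the conditions of [1], one can take $W=\max_j|v_j|+s_{\max}$, where $s_{\max}$ is the largest in-degree. Sparsity plays no other role here.

**Assumption 3** (Edge shapes). The space $\mathcal H$ is finite-dimensional and contains no nonzero constant. Its elements are bounded on $\mathbb R$ and Lipschitz on $I$. It is of one of three types.

- **(R) Rough.** There are $c,s>0$ with $e_\ell(g)\ge c\ell^{-s}\|g\|$ for all $g\in\mathcal H$ and $\ell\ge1$.
- **(B) Branched.** For each nonzero $g\in\mathcal H$ there are domains $D_1,D_2$ and segments $J_r\subset I\cap D_r$ with the following property. Every element of $\mathcal H$ continues analytically from $J_r$ to $D_r$, and the two continuations of $g$ differ at some point of $D_1\cap D_2$.
- **(M) Meromorphic.** Every element is a quotient of entire functions of exponential type. Any two elements with a pole at the same point have poles of the same order there.

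*Remark.* Type (R) describes functions whose smoothness is finite. Type (B) contains $\arctan$, $x/\sqrt{1+x^2}$, and spaces of bounded continuous splines with knots in the interior of $I$. A nonzero function of type (R) or (B) has no meromorphic extension, so its index is $0$. Type (M) contains $\tanh$, the logistic function, $x^2/(1+x^2)$ and trigonometric polynomials. The condition on pole orders holds automatically in rank one, and whenever all poles are simple.

### 4.2 Main theorems

**Theorem 1.** *Let Assumptions 1–3 hold. Let $\mathcal U\subset\mathcal P_W$ be weakly closed, with $m=m(\mathcal H,\mathcal U)<\infty$. Fix $\eta\in(0,1)$ and put*
$$r_n=n^{-\frac1{4m+2}+\eta}.$$
*There is $n_0=n_0(\mathcal H,\mathcal U,W,\sigma,I,\eta)$ such that for $n\ge n_0$ the following hold with probability at least $1-d^{-L}$.*

*(a) $\hat{\mathcal E}\subset\mathcal E$.*

*(b) For every $(j,k)$ with $f_{j,k}\in\mathcal H$, $\|f_{j,k}\|\le1$ and $\nu_k\in\mathcal U$, we have $\|\hat f_{j,k}-f_{j,k}\|\le r_n$. If also $\|f_{j,k}\|>r_n$, then $(j,k)\in\hat{\mathcal E}$.*

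**Theorem 2.** *Let $\mathcal H$ satisfy Assumption 3, let $0\le W'<W$, and let $m$ be an integer with $0\le m\le m(\mathcal H,\mathcal P_{W'})$. There are $c,\epsilon_0>0$ and $g\in\mathcal H$ with $\|g\|=1$ such that the following holds. If $0<\epsilon\le\epsilon_0$ and*
$$T\le c\,\epsilon^{-(4m+2)}\log d,$$
*then every estimator of $\mathcal E$ errs with probability at least $1-e^{-\sqrt d/12}$ on some stationary network that satisfies Assumptions 1 and 2 and has all $f_{j,k}\in\{0,\epsilon g\}$.*

- With $\mathcal U=\mathcal P_W$, the condition $\nu_k\in\mathcal U$ always holds. The two exponents then agree, except possibly at the jumps of the nondecreasing integer function $W\mapsto m(\mathcal H,\mathcal P_W)$. For sigmoids they agree at the jumps too.
- Estimating all edges with error below $\epsilon/2$ would recover $\mathcal E$. So Theorem 2 also bounds the estimation error from below by $cn^{-1/(4m+2)}$.
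- The test does not use $\mathcal H$. We may therefore apply Theorem 1 with $\mathcal H$ spanned by the unknown shape of one edge. The other edge functions may be arbitrary.
- Both procedures adapt to $\mathcal U$. For $\tanh$ they attain $n^{-1/2+o(1)}$ at every $W$ whenever $|p_{\nu_k}(i\pi/2)|$ stays away from zero.
- The hard instances are $1$-dependent in time, so the slow rates are not caused by slow mixing.

Types (R) and (B) serve only to make the bound hold at every large $n$. Along a subsequence, every shape that is not meromorphic is detected with the parametric exponent.

**Proposition 1.** *Let $\|g\|\le1$, let $g$ be Lipschitz on $I$, and suppose that no meromorphic function on $\mathbb C$ equals $g$ on $I$. Fix $\eta\in(0,1/2)$. For infinitely many integers $r$, the following holds under Assumptions 1 and 2. If $e^r\le n<e^{r+1}$, then with probability at least $1-d^{-L}$ the set $\hat{\mathcal E}$ contains every $(j,k)$ with $f_{j,k}=n^{-1/2+\eta}g$.*

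These results have limits. They concern the Gaussian link only. The threshold $n_0$ comes from a compactness argument and is not explicit, and we do not determine the $n^{o(1)}$ factor. Entire or meromorphic shapes of faster growth, such as the error function, are not covered.

### 4.3 Examples

We begin with sigmoids.

**Lemma 1.** *Let $\mathcal H$ be spanned by finitely many functions $\tanh(\alpha(x-\tau_r))$ with a common gain $\alpha>0$. Then $\mathcal H$ has type (M) and*
$$m(\mathcal H,\mathcal P_W)=\lfloor W/(\alpha\sigma^2)\rfloor .$$
*For this $\mathcal H$, Theorem 2 also holds with $W'=W$.*

**Corollary 1** (Sigmoid networks). *Let $f_{j,k}=A_{j,k}\tanh$ with $|A_{j,k}|\le1$, and let $m=\lfloor W/\sigma^2\rfloor$. Under Assumptions 1 and 2, the minimax value of $\max_{j,k}|\hat A_{j,k}-A_{j,k}|$ at confidence $0.9$ is*
$$\Big(\frac{\log d}T\Big)^{\frac1{4m+2}+o(1)} .$$
*If all nonzero weights have size at least $\epsilon$, then $T=\epsilon^{-(4m+2)+o(1)}\log d$ steps are necessary and sufficient for exact recovery. The lower bounds persist when the hidden nodes are finitely many $\tanh$ units of the same network (1), with no bound on their incoming weights and offsets.*

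The next two corollaries cover the spline bases used for the crime data in [1], and the usual Sobolev kernels.

**Corollary 2** (Splines and other singular shapes). *If $\mathcal H$ has type (R) or (B), the minimax value of $\max_{j,k}\|\hat f_{j,k}-f_{j,k}\|^2$ at confidence $0.9$ is $(\log d/T)^{1+o(1)}$ for every $W>0$.*

This is the exponent that [1, Corollary 1] gives for a fully recorded network in the limit of fast mixing.

**Corollary 3** (Translation-invariant kernels). *Consider any continuous, non-constant, translation-invariant kernel, such as a Gaussian, Matérn or periodic Sobolev kernel. For every $W>0$, no estimator of the edge functions attains a polynomial rate in $n$ over the unit ball of its RKHS.*

## 5 Proof of the main result (Theorem 1)

We first reduce the theorem to a deterministic inequality. We then show that this inequality forces an edge function to be small, since otherwise its singularities would be visible.

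### 5.1 Removing the noise

Fix $(j,k)$. Write $f=f_{j,k}$ and $V_t=X_{t+1,j}-f(X_{t,k})$. Define the random entire function
$$q(z)=\frac1T\sum_{t=1}^T\mathbb E[e^{i\lambda V_t}\mid\mathcal F_{t-1}]\,\phi(z-U_{t,k}).$$
We always have $|q|\le B$. If $\|f\|\le1$, then $\mathbb E[|V_t|\mid\mathcal F_{t-1}]\le W+\sigma+1$. In that case, with $\nu=\nu_k$,
$$|q|\le B\quad\text{and}\quad|q-p_\nu|\le(W+\sigma+1)\lambda B\qquad\text{on }\mathbb C. \tag{3}$$
For a bounded function $G$ on $I$, write
$$[G]=\max_{N\le\ell\le M}\Big|\int_IGP_\ell\Big|.$$

**Lemma 2.** *The following hold for large $n$.*

*(i) Every entire $q$ with $|q|\le B$ satisfies $[q]\le n^{-2}$.*

*(ii) With probability at least $1-d^{-L}$, for all $(j,k)$ and all $h\in\mathcal N$,*
$$\big|S_{j,k}(h)-[e^{i\lambda(f-h)}q]\big|\le\delta/2 .$$

*Proof.* (i) Apply Cauchy's estimate on the circle $|z|=\sqrt N$. It shows that on $I$ the function $q$ is within $(C/\sqrt N)^N=n^{-5/2+o(1)}$ of its Taylor polynomial of degree $N-1$. That polynomial is orthogonal to $P_\ell$ for every $\ell\ge N$.

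(ii) Let $Z_t$ be the summand in $S_{j,k}(h)$ for a fixed $\ell$. By (2),
$$V_t=\sum_{l\ne k}f_{j,l}(U_{t,l}+\sigma\xi_{t,l})+H_{t,j}+\sigma\xi_{t+1,j}.$$
The vector $U_t$ is $\mathcal F_{t-1}$-measurable. By Assumption 1, $\xi_{t,k}$ is independent of $(\mathcal F_{t-1},V_t)$. Therefore
$$\frac1T\sum_t\mathbb E[Z_t\mid\mathcal F_{t-1}]=\int_Ie^{i\lambda(f-h)}qP_\ell .$$
Both $Z_t-\mathbb E[Z_t\mid\mathcal F_t]$ and $\mathbb E[Z_t\mid\mathcal F_t]-\mathbb E[Z_t\mid\mathcal F_{t-1}]$ are martingale difference sequences bounded by $2$. Apply Azuma's inequality to their real and imaginary parts. A deviation above $\delta/2$ then has probability at most $8e^{-T\delta^2/512}=8d^{-L^2/512}$. There are at most $d^2n^C\le d^{C'L}$ choices of $(j,k,h,\ell)$, so a union bound finishes the proof. ∎

### 5.2 Obtaining a basic inequality

We work on the event of Lemma 2. If $f$ is constant, then $S_{j,k}(0)\le\delta/2+n^{-2}\le\delta$. This proves part (a).

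Now let $(j,k)$ be as in part (b), and let $h^*\in\mathcal N$ be closest to $f$. For large $n$,
$$[e^{i\lambda(f-h^*)}q]\le[q]+C\lambda n^{-1/2}\le\delta/2 .$$
Hence $S_{j,k}(\hat f_{j,k})\le S_{j,k}(h^*)\le\delta$. Applying Lemma 2 again shows that $\Delta=f-\hat f_{j,k}$ satisfies
$$[e^{i\lambda\Delta}q]\le2\delta. \tag{4}$$
If $(j,k)\notin\hat{\mathcal E}$, then (4) also holds with $\Delta=f$. So part (b) follows from the next deterministic statement.

**Theorem 3.** *In the setting of Theorem 1, let $n$ be large. Suppose that the entire function $q$ satisfies (3) for some $\nu\in\mathcal U$. If $\Delta\in\mathcal H$ satisfies $\|\Delta\|\le2$ and (4), then $\|\Delta\|\le r_n$.*

### 5.3 Passing to a limit

Suppose that Theorem 3 fails along a sequence $n\to\infty$. Put $g_n=\Delta/\|\Delta\|$ and $\theta=i\lambda\|\Delta\|$. For large $n$,
$$|\theta|\le2/L,\qquad|\theta|^{2m+1}\ge n^{-1/2+\eta/2}. \tag{5}$$
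By compactness and (3), we may pass to a subsequence along which:

- $g_n\to g$ in $\mathcal H$, with $\|g\|=1$;
- $q\to p_\nu$ locally uniformly on $\mathbb C$, for some $\nu\in\mathcal U$.

Put $F=e^{\theta g_n}q$, so that $[F]\le2\delta$.

For any continuous $G$ on $I$, let $\Pi_G$ be its Legendre partial sum of degree $N-1$. Comparing it with the partial sum of degree $M$ and using (F2) gives
$$\|G-\Pi_G\|_I\le CM^2[G]+C\sqrt M\,e_M(G). \tag{6}$$

### 5.4 Exploiting roughness and branching

Let $\mathcal H$ have type (R) or (B), so that $m=0$. Put
$$\tilde g_n=\frac{e^{\theta g_n}-1}{\theta},\qquad G=\tilde g_nq=\frac{F-q}{\theta}.$$
The functions $G$ are uniformly bounded and uniformly Lipschitz on $I$. By (5) and Lemma 2(i), $[G]\le3\delta/|\theta|\le n^{-\eta/3}$. Since $M=n^{o(1)}$, (6) and (F1) give
$$\|\tilde g_nq-\Pi_G\|_I\le CM^{-1/2}. \tag{7}$$
In particular, $\|\Pi_G\|_I\le C$.

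**Case (R).** Since $p_\nu>0$ on $I$, the functions $1/q$ are holomorphic and uniformly bounded on a fixed neighborhood of $I$. By (F1), they are within $Ce^{-cL}$ of polynomials of degree $\lceil L\rceil$. Together with (7), this puts $\tilde g_n$ within $CM^{-1/2}$ on $I$ of a polynomial $R$ of degree at most $2L$. Now
$$g_n=\theta^{-1}\log(1+\theta\tilde g_n)=\sum_{a\ge1}(-\theta)^{a-1}\tilde g_n^{\,a}/a .$$
Keep the terms with $a\le L$ and replace $\tilde g_n$ by $R$. Because $\theta\to0$, the error is at most $CM^{-1/2}$. Thus $e_{\lceil2L^2\rceil}(g_n)\le CM^{-1/2}$. This is smaller than every power of $1/L$, which contradicts (R).

**Case (B).** The argument is that of Gonchar's single-valuedness theorem [18]. Let $z_0$ be a point where the continuations $g^{(1)}$ and $g^{(2)}$ differ. For $r=1,2$, choose a bounded domain that contains $J_r\cup\{z_0\}$ and has closure in $D_r$.

On this domain, $\tilde g_n^{(r)}q-\Pi_G$ is bounded by $C^N$, by (F3). On $J_r$ it is bounded by $CM^{-1/2}$, by (7). By (F4), its value at $z_0$ is at most $C^NM^{-c}$, which tends to $0$. Subtracting the two cases and letting $n\to\infty$ gives
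$$(g^{(1)}-g^{(2)})(z_0)\,p_\nu(z_0)=0 .$$
The continuations differ on an open set and $p_\nu$ has isolated zeros. We may therefore choose $z_0$ with $p_\nu(z_0)\ne0$, which gives a contradiction.

### 5.5 Carrying the bound to a pole

Let $\mathcal H$ have type (M). The poles of its elements form a closed discrete set $Z$, which is disjoint from $\mathbb R$. So the functions $F$ are holomorphic and uniformly bounded near $I$. By (6) and (F1),
$$\|F-\Pi_F\|_I\le n^{-1/2+o(1)}. \tag{8}$$

Since $m(g,\nu)\le m$, the function $g$ has a pole $z_0$, of some order $\kappa$, at which $p_\nu$ vanishes to order less than $(m+1)\kappa$. Write this order of vanishing as
$$a_0\kappa+\rho,\qquad 0\le a_0\le m,\quad 0\le\rho<\kappa.$$
Let $\Gamma$ be a small circle around $z_0$. Choose it so that its closed disc misses $I$ and $Z\setminus\{z_0\}$, and so that $(z-z_0)^\kappa g$ has no zero on that disc.

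By the condition on pole orders, $(z-z_0)^\kappa g_n\to(z-z_0)^\kappa g$ uniformly on the disc. So for large $n$ the function $1/g_n$ is holomorphic there, with a zero of order $\kappa$ at $z_0$.

We now move (8) from $I$ to $\Gamma$ with an arbitrarily small loss in the exponent. Planar Brownian motion almost surely hits $I$ and never visits $Z$. Let $D$ run through an increasing sequence of relatively compact domains that exhaust $\mathbb C\setminus Z$. The hitting probability $\omega$ in (F4), with $J=I$, then increases to $1$. By Dini's theorem, the convergence is uniform on $\Gamma$.

Fix $D$ with $\omega\ge1-\eta/2$ on $\Gamma$. By (F3), $\|F-\Pi_F\|_D\le C^N=n^{o(1)}$. Then (F4), (8) and (5) give
$$\|F-\Pi_F\|_\Gamma\le n^{-1/2+\eta/4+o(1)}=o(|\theta|^{2m+1}). \tag{9}$$

### 5.6 Finishing the proof

For $a\in\mathbb Z$ define
$$s_a=\oint_\Gamma q\,g_n^{\,a}\,(z-z_0)^{-\rho-1}dz .$$
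For $b\ge1$, the function $\psi_b=g_n^{-b}(z-z_0)^{-\rho-1}$ is holomorphic inside $\Gamma$, because $\rho<\kappa$. Hence $s_a=0$ for $a<0$, and $\oint_\Gamma\Pi_F\psi_b\,dz=0$. Expanding the exponential in $F$ and using (9), we get
$$\sum_{a\ge0}\frac{\theta^{a+b}s_a}{(a+b)!}=\oint_\Gamma(F-\Pi_F)\psi_b\,dz=o(|\theta|^{2m+1}),\qquad b=1,\dots,m+1 .$$
Divide by $\theta^b$. Since $|s_a|\le C^{a+1}$, the terms with $a>m$ contribute $O(|\theta|^{m+1})$. Therefore
$$\sum_{a=0}^m\frac{\theta^as_a}{(a+b)!}=o(|\theta|^m),\qquad b=1,\dots,m+1. \tag{10}$$

The matrix $(1/(a+b)!)$ in (10) is invertible. To see this, multiply row $b$ by $(m+b)!$. The entry in column $a$ becomes a monic polynomial in $b$ of degree $m-a$. These polynomials form a basis in degree at most $m$, and they are evaluated at $m+1$ distinct points.

It follows that $\theta^as_a=o(|\theta|^m)$, and so $s_a\to0$, for every $a\le m$. On the other hand,
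$$s_{a_0}\to\oint_\Gamma p_\nu\,g^{a_0}(z-z_0)^{-\rho-1}dz .$$
The function $p_\nu g^{a_0}$ vanishes to order exactly $\rho$ at $z_0$. So the only singularity of the integrand inside $\Gamma$ is a simple pole, and the limit is nonzero. This contradiction proves Theorem 3, and with it Theorem 1. ∎

## 6 A worked example

We report no simulations. Instead we check the first drop in the rate by hand.

Let $\sigma=W=1$. Let $\zeta$ be a hidden fair sign and let the sender be $X=\zeta+\xi$, so that $\mathbb E[\zeta\mid X]=\tanh X$. Compare a receiver that has no edge from $X$ with one that has an edge of weight $\epsilon$:
$$Y_0=\tfrac\epsilon2\zeta+\xi',\qquad Y_1=\epsilon\tanh X-\tfrac\epsilon2\zeta+\xi'.$$
These can be written as
$$\tfrac\epsilon2\tanh X\pm\tfrac\epsilon2(\zeta-\tanh X)+\xi' .$$
Given $X$, they have the same mean and the same variance. They first differ in the third moment, at order $\epsilon^3$. This is the source of the sample size $\epsilon^{-6}$.

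The test sees the same order. For $Y_1$, with $\theta=i\lambda\epsilon$, the population version of $F$ is a constant multiple of $\phi(z)e^{\theta\tanh z}\cosh(z-\theta/2)$. This expands as
$$\phi(z)\cosh z\,\Big(1+\frac\theta2\tanh z+\frac{\theta^2}8+\frac{5\theta^3}{48}\tanh z-\frac{\theta^3}{12}\tanh^3z+O(\theta^4)\Big).$$
The first term that is not entire is the one containing $\theta^3\tanh^3z$.

## 7 Appendix

### 7.1 Proof of Theorem 2

After rescaling we may take $\sigma=1$. The first lemma shows that hidden inputs can imitate any entire function of exponential type at little cost.

**Lemma 3.** *Let $Q$ be entire of exponential type and real on $\mathbb R$. Let $J$ be a compact interval and let $K>0$. For all small $\epsilon$ there is a real function $\beta$ supported on $J$ with*
$$\|\beta\|\le\epsilon^{-1/4},\qquad\int\beta=\int Q\phi,\qquad\|\phi*\beta-Q\phi\|_{L^1}\le\epsilon^K .$$

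*Proof.* Let $\mathrm{He}_\ell$ be the monic Hermite polynomials. Define a linear functional on polynomials by
$$\Lambda(u^\ell)=\int Q\,\mathrm{He}_\ell\,\phi=\int Q^{(\ell)}\phi .$$
Cauchy's estimate on circles of radius $\ell+1$ gives $|\Lambda(u^\ell)|\le C^{\ell+1}$.

Let $\bar P_\ell$ be the orthonormal Legendre polynomials on $J$. On $J$, set $\beta=\sum_{\ell\le\ell_0}\Lambda(\bar P_\ell)\bar P_\ell$. Then $\int u^\ell\beta=\Lambda(u^\ell)$ for $\ell\le\ell_0$. The coefficients of $\bar P_\ell$ have absolute sum at most $C^{\ell+1}$, so $\|\beta\|\le C^{\ell_0+1}$.

Next, $\int\mathrm{He}_\ell\,(\phi*\beta)=\int u^\ell\beta$, and this is at most $C^\ell$ in modulus for $\ell>\ell_0$. The Cauchy–Schwarz inequality and Parseval's identity in $L^2(\phi)$ give
$$\|\phi*\beta-Q\phi\|_{L^1}^2\le\sum_{\ell>\ell_0}C^\ell/\ell!\,.$$
Take $\ell_0=\lfloor c\log(1/\epsilon)\rfloor$ with $c$ small. ∎

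**Step 1: the base laws.** Choose $g\in\mathcal H$ with $\|g\|=1$ and $\nu_0\in\mathcal P_{W'}$ with $m(g,\nu_0)\ge m$. Put $\tau=W-W'$. Convolve $e^{-u^2/2}\nu_0(du)$ with the uniform law on $[-\tau,\tau]$, multiply by $e^{u^2/2}$, and normalize. The result is a law $\nu\in\mathcal P_W$ whose density is bounded below on some interval $J$. It satisfies
$$p(z):=p_\nu(z)=c\,p_{\nu_0}(z)\,\frac{\sinh\tau z}{\tau z}.$$
So $g^ap/\phi$ is entire for $1\le a\le m$. If $m\ge1$, then $\mathcal H$ has type (M), and these functions have exponential type by Lindelöf's theorem.

Let $\upsilon$ be the uniform law on $J'=[-W/2,W/2]$, and let $w=\phi*\upsilon$. Each $w^{(a)}/\phi$ is entire of exponential type, and $w\ge c\phi$ on $\mathbb R$.

Apply Lemma 3 with $K=4m+2$. For $1\le a\le m$ it gives $\beta_a$ on $J$ and $\gamma_a$ on $J'$, both bounded by $\epsilon^{-1/4}$, with
$$\|\phi*\beta_a-g^ap\|_{L^1}\le\epsilon^K,\qquad\|\phi*\gamma_a-w^{(a)}\|_{L^1}\le\epsilon^K,\qquad\int\gamma_a=0 .$$

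**Step 2: two laws for the hidden input.** Let $R(s)=\sum_{a=0}^mc_as^a$, where
$$c_a=\frac{(2m-a)!\,m!}{(2m)!\,a!\,(m-a)!}.$$
This is the numerator of the diagonal Padé approximant of $e^s$ [19]. It satisfies
$$e^{-s}R(s)-R(-s)=O(s^{2m+1}). \tag{11}$$
Define
$$\mu_\pm=\nu\otimes\upsilon+\sum_{a=1}^mc_a(\pm\epsilon)^a\,\beta_a\otimes\gamma_a .$$
The sum has total mass zero and density $O(\epsilon^{1/2})$ on $J\times J'$. So for small $\epsilon$, the measures $\mu_\pm$ are probability laws with $\mu_\pm\ge\frac12\nu\otimes\upsilon$.

Let $\pi_\pm$ be the density of $\mu_\pm*N(0,I_2)$. Then $\pi_\pm(x,y)\ge\frac12p(x)w(y)$. Moreover $\pi_\pm$ is within $C\epsilon^K$ in $L^1$ of
$$p(x)\sum_{a=0}^mc_a(\pm\epsilon g(x))^aw^{(a)}(y).$$

Consider two laws for a pair $(X,Y)$, with $X=U+\xi$ in both.

- *Edge:* $(U,V)\sim\mu_+$ and $Y=\epsilon g(X)+V+\xi'$. The density is $\pi_+(x,y-\epsilon g(x))$.
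- *No edge:* $(U,V)\sim\mu_-$ and $Y=V+\xi'$. The density is $\pi_-(x,y)$.

All inputs are bounded by $W$ once $\epsilon\le W/2$.

**Step 3: the two laws are close.** Put
$$\Psi(s,y)=\sum_{a=0}^mc_a\big(s^aw^{(a)}(y-s)-(-s)^aw^{(a)}(y)\big).$$
The $r$-th derivative of $\Psi$ in $s$ at $0$ equals $w^{(r)}(y)$ times the $r$-th derivative at $0$ of the left side of (11). It therefore vanishes for $r\le2m$. By Taylor's theorem,
$$|\Psi(s,y)|\le C|s|^{2m+1}e^{C|y|}\phi(y)\qquad\text{for }|s|\le1.$$

The two densities differ by $G_1+G_2$, where $G_1=p(x)\Psi(\epsilon g(x),y)$ and $\|G_2\|_{L^1}\le C\epsilon^K$. For $a,b>0$ we have $(\sqrt a-\sqrt b)^2\le\min\{(a-b)^2/b,\,|a-b|\}$. Use the first bound where $|G_2|\le|G_1|$ and the second bound elsewhere. The squared Hellinger distance between the two laws then satisfies
$$\mathsf h^2\le8\int\frac{G_1^2}{p(x)w(y)}\,dx\,dy+2\|G_2\|_{L^1}\le C\epsilon^{4m+2}. \tag{12}$$

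**Step 4: the network.** Form $\lfloor d/2\rfloor$ disjoint sender–receiver pairs $(k,j)$, and let any remaining node be pure noise. For each pair, toss an independent fair coin to choose between the two laws.

Draw $(U_t,V_t)_{t\in\mathbb Z}$ independently from the chosen $\mu_\pm$, and independently of all innovations. Set $H_{t-1,k}=U_t$ and $H_{t,j}=V_t$. Assumptions 1 and 2 hold. The vectors $(X_{t,k},X_{t+1,j})$ are independent over $t$, and each has the chosen law. The data from nodes $k$ and $j$ are a function of $T+3\le4T$ of these vectors.

By Le Cam's inequality [20, Lemma 2.3], any guess of one coin errs with probability at least
$$\tfrac14(1-\mathsf h^2/2)^{8T}\ge\tfrac14e^{-8T\mathsf h^2}\ge\tfrac14d^{-1/2}.$$
The last step uses (12) and $T\le c\,\epsilon^{-(4m+2)}\log d$. The node pairs are independent, so all coins are guessed correctly with probability at most
$$\big(1-\tfrac14d^{-1/2}\big)^{\lfloor d/2\rfloor}\le e^{-\sqrt d/12}.\qquad∎$$

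### 7.2 Proofs for Subsection 4.3

**Proof of Lemma 1.** The function $\tanh(\alpha(z-\tau_r))$ has simple poles at $\tau_r+i\pi(l+\frac12)/\alpha$, for $l\in\mathbb Z$. Distinct thresholds give disjoint sets of poles. So $\mathcal H$ has type (M), and every nonzero $g\in\mathcal H$ has poles along one whole progression of this form.

Suppose that $m(g,\nu)\ge m$, and let $Q=p_\nu/\phi$. Then $Q$ has at least $m(2\alpha t/\pi-O(1))$ zeros in $|z|\le t$. Also $|Q(z)|\le Q(0)e^{W|\operatorname{Re}z|/\sigma^2}$. Jensen's formula on $|z|=t$ gives
$$\frac{2m\alpha t}\pi-O(\log t)\le\frac1{2\pi}\int_0^{2\pi}\frac{Wt|\cos\vartheta|}{\sigma^2}\,d\vartheta=\frac{2Wt}{\pi\sigma^2}.$$
Letting $t\to\infty$ shows that $m\le W/(\alpha\sigma^2)$.

Conversely, let $m\alpha\sigma^2\le W$ and $g=\tanh(\alpha(x-\tau_1))$. The function $\cosh^m(\alpha(z-\tau_1))$ is a positive combination of the exponentials $e^{\alpha lz}$ with $l=-m,-m+2,\dots,m$. So there is a law $\nu\in\mathcal P_W$, with an atom at each point $\alpha\sigma^2l$, such that
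$$p_\nu=c\,\phi\,\cosh^m(\alpha(z-\tau_1)).$$
For $a\le m$, the function $g^ap_\nu/\phi$ is a linear combination of the same exponentials. Hence $m(g,\nu)\ge m$.

Moreover, $g^ap_\nu=\phi*\beta_a$ exactly, for a signed measure $\beta_a$ with $|\beta_a|\le C\nu$. Use this $\nu$ and these $\beta_a$ in Step 1 above. The perturbation in Step 2 is then at most $C\epsilon^{3/4}\,\nu\otimes\upsilon$, and the rest of the proof is unchanged. No margin between $W'$ and $W$ is needed. ∎

**Proof of Corollary 1.** The rates follow from Theorems 1 and 2 and Lemma 1, since $1-e^{-\sqrt2/12}>0.1$. It remains to produce the hidden inputs from $\tanh$ units.

Let $\zeta$ be the state of a hidden node that has no input. We can approximate $\mu_\pm$ weakly by the law of $(W\bar u(\zeta),\frac W2\bar v(\zeta))$, where $\bar u$ and $\bar v$ are averages of finitely many $\pm1$-valued step functions. Each step function is an affine combination of signs $\operatorname{sgn}(\zeta-r)$. Build three layers with a large gain $\Lambda$, where the output of a unit is the $\tanh$ of its state.

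1. A unit with input $\Lambda(\tanh\zeta-\tanh r)$ has an output that tends in probability to $\operatorname{sgn}(\zeta-r)$ as $\Lambda\to\infty$.
2. Units whose inputs are $\Lambda$ times the affine combinations output the step functions in the same limit.
3. One more layer copies the step functions that make up $\bar v$, which supplies the one-step delay.

The recorded vectors $(X_{t,k},X_{t+1,j})$ remain independent over $t$. Their law given $(U,V)$ is continuous in total variation. So (12) still holds for a fine enough approximation and a large enough $\Lambda$. The incoming weights of each recorded node have absolute sum at most $W$. ∎

**Proof of Corollary 2.** Apply Theorems 1 and 2 with $m=0$. ∎

**Proof of Corollary 3.** By Bochner's theorem, the kernel is $\int\cos(s(x-x'))\,\varrho(ds)$ for a finite symmetric measure $\varrho$ that is not concentrated at $0$. For large $s_0$, the function
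$$g(x)=\int_{|s|\le s_0}\cos(sx)\,\varrho(ds)$$
is a non-constant element of the RKHS. It is bounded, Lipschitz and entire of exponential type. Its span therefore has type (M) and index $\infty$, and Theorem 2 applies with every $m$. ∎

### 7.3 Proof of Proposition 1

The argument follows Gonchar's lemma on limits of meromorphic functions [21].

Suppose that the claim fails for all large $r$. By Lemma 2, there are then $n_r\in[e^r,e^{r+1})$ and functions $q_r$ satisfying (3), such that (4) holds with $\Delta=n_r^{-1/2+\eta}g$. Let $N_r$ and $M_r$ be the corresponding values of $N$ and $M$.

The derivation of (7) did not use the type of $\mathcal H$, so it applies here. Also $(e^{\theta g}-1)/\theta=g+O(|\theta|)$, and $\theta$ is now polynomially small in $n_r$. So there are polynomials $\Pi_r$ of degree below $N_r$ with
$$\|gq_r-\Pi_r\|_I\le CM_r^{-1/2}.$$
It follows that $\|q_r\Pi_{r+1}-q_{r+1}\Pi_r\|_I\le CM_r^{-1/2}$. By (F3) and (F4), this function is $O(M_r^{-c})$ on any fixed disc. That bound decays faster than every power of $1/r$.

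The $q_r$ are locally uniformly bounded, and $|q_r(0)|\ge c$. By Jensen's formula, each has a bounded number of zeros in any fixed disc. Dividing out these zeros and applying Harnack's inequality gives, on any fixed disc,
$$|q_r(z)|\ge c\min\{1,\operatorname{dist}(z,q_r^{-1}(0))\}^C .$$
By the Borel–Cantelli lemma, for almost every radius $t$ the circle $|z|=t$ stays at distance at least $r^{-2}$ from the zeros of $q_r$ for all large $r$. On such a circle, the differences $\Pi_{r+1}/q_{r+1}-\Pi_r/q_r$ are uniformly summable. So the $\Pi_r$ are bounded on the circle, and hence inside it.

By Montel's theorem, along a subsequence $\Pi_r$ converges to an entire function $\Pi$ and $q_r$ converges to some $p_\nu$. Then $g=\Pi/p_\nu$ on $I$, which contradicts the hypothesis. ∎
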